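\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\der}[2]{\frac{\mathrm{d}#1}{\mathrm{d}#2}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{Assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the optimal cost of simulating nonlinear bidimensional spiking neuron models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\itshape
Bidimensional integrate-and-fire neurons couple an adaptation variable to a membrane potential driven by a convex function $F$, which makes the potential blow up at each spike. Touboul showed that spikes can be computed by integrating the orbits in the phase plane. His algorithm needs a finite voltage cutoff and of the order of $1/\eps$ steps for a precision $\eps$. We determine the order of the smallest worst-case number of evaluations of $F$ with which a deterministic method can reach this precision. Suppose that $F$ grows at least like $v^m$ with $m>2$ and that the input is regular enough, and consider a fixed number of spikes fired in a fixed time window. For the spike times and the adaptation values, the answer is $\eps^{-1/2}$ for convex $C^2$ functions, $\eps^{-1/r}$ for those of class $C^r$ whose $r$-th derivative has a constant sign at high voltage, and $\log^2(1/\eps)$ for entire ones with nonnegative derivatives at high voltage, such as those of the quartic and exponential models. These estimates are uniform over all sufficiently high cutoffs, including an infinite one, and use upper bounds on $F$ and its derivatives only on a fixed bounded set. For $1<m\le2$ they hold for the first spike time. In that case we also find, for convex $C^2$ functions and nonzero coupling, how the cost of the first adaptation value diverges with the cutoff.
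\end{abstract}

\section{Introduction}

Spiking neuron models with two variables occupy a useful place between detailed conductance-based descriptions and the linear integrate-and-fire neuron. They have few parameters, and yet produce regular spiking, bursting and chaotic firing \citep{izhikevich03,brette05,touboul08}. Which pattern occurs is decided by the successive values of the adaptation variable at the spikes \citep{touboulbrette09}. A simulation must therefore compute these values, and the spike times, precisely where the solution is singular.

The models in question read
\begin{equation}\label{eq:model}
\begin{cases}
\der{v}{t}=F(v)-w+I(t),\\[2pt]
\der{w}{t}=a\,(b\,v-w),
\end{cases}
\end{equation}
where $v$ is the membrane potential, $w$ the adaptation variable, $I$ the input, and $a,b\ge0$. The $k$-th spike occurs at the time $t_k^*$ when $v$ reaches a cutoff $\theta$, or blows up if $\theta=\infty$. We call $w_k^*$ the value of $w$ just before this time. The state is then reset to $(c,w_k^*+d)$. We work under the following hypothesis.

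\begin{Assump}\label{as:growth}
The function $F$ is convex and of class $C^2$ on $\R$. For some $m>1$, $\alpha,\beta>0$ and $V_0\ge1$, we have $F(v)\ge-\beta(1+|v|)$ on $\R$, and $F'(v)\ge0$ and $F(v)\ge\alpha v^m$ on $[V_0,\infty)$.
\end{Assump}

When $m>2$ the adaptation variable has a finite limit at the blow-up, so that spike trains make sense without a cutoff. For quadratic $F$ and $ab>0$ it diverges \citep{touboul09}. We grade the models by an order $r\in\{2,3,\dots,\infty\}$.

\begin{Assump}\label{as:order}
If $r<\infty$, then $F\in C^r(\R)$, the derivative $F^{(r)}$ does not change sign on $[V_0,\infty)$, and $I\in C^r(\R)$ is bounded together with its first $r$ derivatives. If $r=\infty$, then $F$ is entire, $F^{(j)}(V_0)\ge0$ for all $j$, and $I$ is bounded and holomorphic in a strip $|\operatorname{Im}t|<2\rho$, with $0<\rho\le1$.
\end{Assump}

For finite $r$ we put $\rho=1$. When $r=2$ the second assumption adds no condition on $F$, and this case contains all the nonlinearities admitted by \citet{touboul10}. The quadratic model $F=v^2$, the quartic models $F=v^4+\text{const}\cdot v$ and the exponential model $F=e^v-v$ satisfy the conditions on $F$ for every $r\le\infty$. Neither assumption limits how fast $F$ or its derivatives may grow.

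Our starting point is the main theorem of \citet{touboul10}. It states that, in an invariant spiking zone, the orbits are graphs over $v$ and solve
\begin{equation}\label{eq:WT}
\der{T}{v}=\frac{1}{F(v)-W+I(T)},\qquad
\der{W}{v}=\frac{a\,(b\,v-W)}{F(v)-W+I(T)},
\end{equation}
and that the spike time and the adaptation value are the limits of $T$ and $W$. Touboul derives from it a fixed precision algorithm which applies the Euler scheme either to \eqref{eq:model} or to \eqref{eq:WT}. For a given cutoff it takes of the order of $1/\eps$ steps. Since its voltage step is capped, its cost also grows at least linearly with $\theta$. He suggests using higher order schemes, without analysing them. Discretization of the voltage also underlies the schemes of \citet{zheng09}.

The computation of blow-up times has a literature of its own, which includes time rescalings and arc-length methods \citep{stuart90,hirota06}. The closest cost bound that we know of is due to \citet{hoel26}, who prove a precision $\eps$ at cost $O(1/\eps)$ for classes of autonomous equations and systems. In their Remark~4 they state, omitting the proof, a cost $O(\eps^{-1/r})$ for scalar equations, under an integrability condition and upper bounds on the higher derivatives in terms of $F$ and $F'$. \citet{kyza18} observed numerically, for $v'=v^2$ and $v'=e^v$, exponential convergence of $hp$-adaptive methods to the blow-up time, with errors of the form $\exp(-\sqrt{\text{const}\cdot N})$ for $N$ degrees of freedom. We know of no lower bound valid for all methods, either for blow-up times or for spikes.

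In this paper we turn the phase-plane theorem into a two-sided estimate of the cost of a simulation, measured by the worst-case number of evaluations of $F$. Under the two assumptions, with a bound on $F$ and its derivatives on a fixed bounded set, the optimal deterministic cost is of order
\[
\eps^{-1/r}\quad(r<\infty),\qquad\qquad \log^2(1/\eps)\quad(r=\infty),
\]
uniformly over all sufficiently high cutoffs $\theta\le\infty$. This holds for the first spike time when $m>1$. When $m>2$ it holds for the times and adaptation values of a fixed number of spikes in a fixed time window. Section~\ref{sec:lower} proves the lower bounds, and shows that fixed grids cannot do better than $1/\eps$ when $r=2$. Section~\ref{sec:algo} contains the main result, theorem~\ref{th:main}, and the algorithm, which rests on one inequality for convex functions (lemma~\ref{lem:cells}). We then discuss the scope of the results. The properties of the orbits used along the way are proved in two appendices.

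\section{Lower Bounds for Simulation Methods}\label{sec:lower}

A method that sees $F$ at finitely many points gives the same answer for two models that agree at these points. We use this classical principle \citep{traub88} after making precise what has to be computed.

\subsection{Spiking zone and cost of a simulation}

We write $C_0$ for constants, changing from line to line, that depend only on $a,b,I,r$. We fix $\kappa\in(0,1)$, depending only on the same quantities and small enough for the finitely many conditions on $C_0\kappa$ that appear below. A parameter $\sigma\in\{0,1\}$ indicates whether we compute only the spike times ($\sigma=0$) or also the adaptation values ($\sigma=1$). Errors at the voltage $v\ge1$ are measured in the norm
\[
\|(T,W)\|_v=|T|+v^{\sigma-1}|W|,
\]
which is nonincreasing in $v$.

\begin{definition}
We say that $F$ is \emph{dominant from} $x\ge1$ if $F(v)\ge v/\kappa$ for $v\ge x$ and $\int_x^\infty dv/F\le\kappa$. We put $S(x)=\{(v,w):v\ge x,\ |w|\le(b+2)v\}$.
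\end{definition}

The next lemma, proved in appendix~\ref{app:theo}, is a quantitative form of Touboul's theorem on this zone.

\begin{lemma}\label{lem:zone}
Let $F\in C^1$ be dominant from $x$.
\begin{enumerate}
\item On $S(x)$ we have $F/2\le F-w+I\le2F$. The zone is invariant, and each orbit in it is the graph of a solution $y=(T,W)$ of \eqref{eq:WT} defined up to $v=\infty$, with
\[
|T'|\le2/F\le1,\qquad |W'|\le C_0\,v/F\le1.
\]
\item Two such solutions defined from $u\ge x$ satisfy $\|y(v)-\tilde y(v)\|_v\le2\|y(u)-\tilde y(u)\|_u$ for all $v\ge u$.
\end{enumerate}
\end{lemma}

We start at $t=0$ from $|v_0|,|w_0|\le R_0$, where $R_0\ge1$. We fix a horizon $t_{\max}>0$ and a number of spikes $K$, with \emph{$K=1$ if $m\le2$}. By \emph{the data} we mean $r,m,\alpha,\beta,V_0$, $a,b,c,d,I$, $R_0,t_{\max}$ and $K$. Write $v_+=\max(v,0)$. The following lemma is proved in appendix~\ref{app:bounded}.

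\begin{lemma}\label{lem:bounded}
There is $V\ge\max(4,2V_0,2R_0,2|c|)$, depending only on the data, with the following properties. Every $F$ satisfying assumption~\ref{as:growth} is dominant from $V/2$. For every $\theta\in[2V,\infty]$, until the $K$-th spike or the time $t_{\max}$, whichever comes first,
\[
v\ge-V\qquad\text{and}\qquad|w|\le V/2+b\,v_+ .
\]
\end{lemma}

\begin{definition}
Fix the data, a number $H$ and a cutoff $\theta\ge2V$. An \emph{instance} consists of an initial condition as above and a function $F$ satisfying both assumptions, such that $K$ spikes are fired before $t_{\max}$ and
\begin{itemize}
\item $|F^{(j)}|\le H$ on $[-4V,4V]$ for $0\le j\le r$, if $r<\infty$;
\item $|F|\le H$ on the complex disc $|v|\le4V$, if $r=\infty$.
\end{itemize}
A \emph{method} is a deterministic procedure, in exact real arithmetic, that knows everything except $F$. It evaluates $F$ at real points, each of which may depend on the previous values. We denote by $\cN_0(\eps,\theta)$ the least $N$ such that some method returns $t_1^*,\dots,t_K^*$ with absolute errors at most $\eps$, using at most $N$ evaluations, on every instance. We define $\cN_1(\eps,\theta)$ by requiring $w_1^*,\dots,w_K^*$ as well.
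\end{definition}

The constants denoted by $C$ or implied by $\lesssim$, $\gtrsim$, $\asymp$, and the meaning of ``small $\eps$'', depend only on the data and on $H$. In particular they do not depend on $\theta$.

\begin{theorem}\label{th:lower}
Let $H$ be large enough in terms of the data, let $24V\le\theta\le\infty$, and let $\eps$ be small. The following bounds hold, even if each evaluation also returns $F'$.
\begin{enumerate}
\item If $r<\infty$, then $\cN_0\gtrsim\eps^{-1/r}$.
\item If $r=2$, $ab>0$ and $\theta<\infty$, then $\cN_1\gtrsim\eps^{-1/2}(\log\theta)^{3/2}$ for $m=2$, and $\cN_1\gtrsim\eps^{-1/2}\theta^{1-m/2}$ for $m<2$.
\item If $r=2$, a method whose evaluation points do not depend on $F$ needs $\gtrsim1/\eps$ evaluations to compute $t_1^*$.
\item If $r=\infty$, then $\cN_0\gtrsim\log^2(1/\eps)$.
\end{enumerate}
\end{theorem}

\subsection{Effect of a change of nonlinearity on the first spike}\label{sec:perturb}

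We need to know that the feedback through $w$ cannot cancel a perturbation of $F$. This is also proved in appendix~\ref{app:theo}.

\begin{lemma}\label{lem:compare}
Let $F\le\tilde F$ be $C^1$ functions, dominant from $1$, and start both models from $(1,0)$. Put $J_\sigma=\int_1^\theta v^\sigma(1/F-1/\tilde F)\,dv$. Then $J_0/8\le t_1^*-\tilde t_1^*\le6J_0$. If $ab>0$ and $\theta<\infty$, then also $w_1^*-\tilde w_1^*\ge ab\,J_1/16$.
\end{lemma}

All our examples start from $(1,0)$ and lie above a reference function, which is $F_0=A(1+v^2)^{m/2}$ for part (ii) and $F_0=A(1+e^v)$ otherwise. We fix $A\ge1$ so large that $F_0$ satisfies assumption~\ref{as:growth}, is dominant from $1$, and obeys
\[
V/2+b\,v_++\|I\|_\infty\le F_0(v)/2,\qquad 2\int_{-V}^\infty\frac{dv}{F_0}<\frac{t_{\max}}{K}.
\]
By lemma~\ref{lem:bounded}, any $F\ge F_0$ satisfying assumption~\ref{as:growth} then has $v'\ge F_0/2$ and fires $K$ spikes before $t_{\max}$. We take $H$ to exceed the corresponding bound for $F_0$ by at least $3$, and put $X=8V$.

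Suppose that a method has precision $\eps$ and uses at most $N\ge1$ evaluations. We run it on an instance $F$, and construct an instance $\tilde F\ge F$ with the same values and first derivatives at the evaluation points. The two outputs coincide, so lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:adversary}
\eps\gtrsim J_0,\qquad\text{and, in the setting of (ii),}\qquad\eps\gtrsim J_1 .
\end{equation}

\subsection{Finite regularity and fixed grids}\label{sec:bumps}

Let $\chi\ge0$ be a nonzero smooth function supported in $(0,1)$, with $C^r$ norm small enough in terms of the data.

\begin{proof}[Proof of theorem~\ref{th:lower}(i)]
Take $F=F_0$ and cut $[X,X+1]$ into $2N$ intervals of length $h=1/(2N)$. We can select $N$ of them, with left ends $v_i$, whose interiors contain no evaluation point. Put
\[
\phi(v)=h^r\sum_i\chi\big((v-v_i)/h\big),\qquad\tilde F=F_0+\phi .
\]
On $[X,X+1]$ the derivatives of $\phi$ of order at most $r$ are bounded by $1/2$, and those of $F_0$ exceed $1$. Hence $\tilde F$ is an instance, and $J_0\gtrsim Nh^{r+1}\gtrsim N^{-r}$. We conclude by \eqref{eq:adversary}.
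\end{proof}

\begin{proof}[Proof of theorem~\ref{th:lower}(ii)]
Take $F=F_0$. Let $Y=X$ if $m=2$ and $Y=\theta/e$ if $m<2$, and put $L=\log(\theta/Y)\ge1$. Suppose first that $N\ge L$. Cut $[\log Y,\log\theta]$ into $2N$ intervals of length $h=L/(2N)$. Select $N$ of them, with left ends $\xi_i$, whose interiors contain the logarithm of no evaluation point. Put
\[
\phi(v)=h^2v^m\sum_i\chi\big((\log v-\xi_i)/h\big)
\]
on $[Y,\theta]$, and $\phi=0$ elsewhere. We have $F_0''\gtrsim v^{m-2}$ for $v\ge1$. As $h\le1$ and $\chi$ is small, $|\phi''|\le F_0''$ and $\phi\le F_0$. Thus $\tilde F=F_0+\phi$ is an instance, and
\[
\eps\gtrsim J_1\gtrsim\int_Y^\theta v^{1-2m}\phi\,dv\gtrsim Y^{2-m}Nh^3\gtrsim Y^{2-m}L^3N^{-2}.
\]
This is the claim, since $L\asymp\log\theta$ for $m=2$ and $L=1$ for $m<2$. If $N<L$, the same argument with $\lceil L\rceil$ in place of $N$ gives $\eps\gtrsim1$, which is excluded.
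\end{proof}

The next argument hides a sharp bend of $F$ between two grid points. \citet{plaskota05} found the same loss of order for nonadaptive quadrature of functions with an unknown singularity.

\begin{proof}[Proof of theorem~\ref{th:lower}(iii)]
Some interval $(x,x+h)\subset[X,X+1]$ of length $h=1/(N+1)$ contains no grid point. Let $k$ be a smooth even probability density, positive exactly on $(-1,1)$, and put
\[
\psi_s(v)=\int(v-x-h/2+su)_+\,k(u)\,du .
\]
For $s>0$ this function is smooth, convex and nondecreasing in $v$. It is even and convex in $s$, hence nondecreasing in $s\ge0$. For every $M>0$, the functions $F=F_0+M\psi_{h/4}$ and $\tilde F=F_0+M\psi_{h/2}$ are therefore instances, with $F\le\tilde F$ and equality outside $(x,x+h)$. On $(x,x+h/4)$ we have $F=F_0$, whereas $\tilde F\to\infty$ as $M\to\infty$. Thus $J_0\gtrsim h$ for large $M$.
\end{proof}

\subsection{Entire nonlinearities}

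For $r=\infty$ compactly supported perturbations are not available. We use Blaschke products, as in the lower bounds for quadrature in Hardy spaces of \citet{newman79} and \citet{andersson80}. They have to be replaced here by polynomials, in a way that keeps the Taylor coefficients of the model nonnegative.

\begin{proof}[Proof of theorem~\ref{th:lower}(iv)]
Define $\delta$ by $1-2\delta=\tanh(1+\sqrt N)$, so that $\delta\asymp e^{-2\sqrt N}$. Put $\varrho=1-\delta\ge1/2$, and choose an integer $M$ with $\varrho^M\le1/(2N)$. With $u=(v/X)^2$, let
\[
F(v)=F_0(v)+\Pi(u),\qquad\Pi(u)=\sum_{k=0}^{2NM}(u/\varrho)^k .
\]
An even polynomial with nonnegative coefficients is convex and nonnegative on $\R$, and all its derivatives are nonnegative on $[0,\infty)$. Moreover $|\Pi|\le2$ for $|v|\le4V$. So $F$ is an instance. Run the method on it, and let $u_1,\dots,u_N\ge0$ correspond to the evaluation points, adding points if there are fewer than $N$. Put
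\[
B(u)=\prod_{u_i<1}\frac{u-u_i}{1-u_iu},\qquad
E(u)=\prod_{u_i<1}\big(1-(u_iu)^M\big)\prod_{u_i\ge1}\big(1-(u/u_i)^M\big).
\]
The product $BE$ is a real polynomial of degree at most $NM$, which vanishes at every $u_i$. On the disc $|u|\le\varrho$ we have $|B|\le1$ and
\[
\tfrac12\le\big(1-\tfrac1{2N}\big)^N\le|E|\le\big(1+\tfrac1{2N}\big)^N\le2 .
\]
Hence $\phi=(BE)^2/4$ is bounded by $1$ on this disc, and its $k$-th coefficient has modulus at most $\varrho^{-k}$ by Cauchy's estimate. The polynomial $\Pi+\phi$ therefore has nonnegative coefficients. It follows that $\tilde F=F+\phi(u)\ge F$ is an instance, which agrees with $F$ to first order at the evaluation points.

Now let $u=\tanh\xi$ with $1\le\xi\le1+\sqrt N$, and $v=X\sqrt u\in[1,\theta]$. On this range $\Pi\le1/\delta$, so $F\le\tilde F\lesssim1/\delta$. Also $\phi\ge B^2/16$ and $dv/d\xi\ge1-u\ge2\delta$. Consequently
\[
J_0\gtrsim\delta^3\int_1^{1+\sqrt N}B(\tanh\xi)^2\,d\xi .
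\]
Each factor of $B$ equals $\tanh(\xi-\xi_i)$, where $u_i=\tanh\xi_i$, and $\int_\R\log|\tanh\xi|\,d\xi=-\pi^2/4$. By Jensen's inequality the mean of $B^2$ over the interval is at least $\exp(-\pi^2\sqrt N/2)$. Thus $\eps\gtrsim e^{-11\sqrt N}$, which ends the proof.
\end{proof}

\section{Optimal Fixed Precision Simulation Algorithm}\label{sec:algo}

Like Touboul, we integrate in time below a certain level and in the phase plane above it. By theorem~\ref{th:lower}(iii) the voltage grid has to adapt to $F$, and we have no bound on the derivatives of $F$ with which to choose it. We therefore cut the voltage axis into cells, by a test that only asks whether $vF(v)$ has doubled. On each cell the sign conditions make \eqref{eq:WT} uniformly regular after rescaling. Convexity forces the contributions of successive cells to decay geometrically. This leads to our main result.

\begin{theorem}\label{th:main}
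Fix the data, with $K=1$ if $m\le2$, and fix $H$. Let $\theta\ge2V$ and let $\eps$ be small.
\begin{enumerate}
\item If $m>1+\sigma$, then uniformly in $\theta\le\infty$,
\[
\cN_\sigma(\eps,\theta)\lesssim
\begin{cases}\eps^{-1/r}&\text{if }r<\infty,\\ \log^2(1/\eps)&\text{if }r=\infty.\end{cases}
\]
\item If $m\le2$ and $\theta<\infty$, then
\[
\cN_1(\eps,\theta)\lesssim
\begin{cases}
\eps^{-1/r}(\log\theta)^{1+1/r}&\text{if }r<\infty,\ m=2,\\
\eps^{-1/r}\theta^{(2-m)/r}&\text{if }r<\infty,\ m<2,\\
\log^2(\theta/\eps)&\text{if }r=\infty.
\end{cases}
\]
\end{enumerate}
If $H$ is large enough and $\theta\ge24V$, then $\lesssim$ can be replaced by $\asymp$ in (i) for every $r$, and in (ii) when $r=2$ and $ab>0$.
\end{theorem}

The last assertion follows from theorem~\ref{th:lower}, since $\cN_1\ge\cN_0$. The rest of this section proves the upper bounds.

\subsection{Choice of the voltage cells}

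The function $G(v)=vF(v)$ is convex and strictly increasing on $[V_0,\infty)$. For $x\ge V$, define its doubling length $D(x)$ by $G(x+D(x))=2G(x)$. As $F$ is nondecreasing, $D(x)\le x$. We call $[x,x+\ell]$ a \emph{cell} if $x\ge V$ and
\begin{equation}\label{eq:test}
G(x+2\ell)\le2G(x).
\end{equation}
Given $x_0\in[V,2V]$, let $\ell_n$ be the largest number of the form $2^j$, $j\in\mathbb Z$, that passes this test at $x_n$, and put $x_{n+1}=x_n+\ell_n$. We write $G_n=G(x_n)$ and $D_n=D(x_n)$, so that $D_n/4<\ell_n\le D_n/2$. Finally, we set
\[
\lambda_n=\frac{x_n^\sigma\ell_n}{F(x_n)},\qquad
\Lambda_\gamma=\int_1^\theta v^{\gamma(1+\sigma-m)-1}\,dv .
\]

\begin{lemma}\label{lem:cells}
Let $F$ satisfy assumption~\ref{as:growth}, and put $\Phi_n=G_n^2/D_n$.
\begin{enumerate}
\item We have $\Phi_{n+1}\ge\frac54\Phi_n$ and $\ell_{n+1}\in\{\ell_n/2,\ell_n,2\ell_n\}$.
\item If $m>1+\sigma$, then $\int_{x_n}^\infty v^\sigma\,dv/F\lesssim q^n$, for some $q<1$ depending only on $m$ and $\sigma$.
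\item For each fixed $\gamma\in(0,1]$ we have $\sum_{x_n<\theta}\lambda_n^\gamma\lesssim\Lambda_\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By convexity,
\begin{equation}\label{eq:chord}
G(v)\ge G_n\Big(1+\frac{v-x_n}{D_n}\Big)\qquad\text{for }v\ge x_n+D_n .
\end{equation}
Put $g=G_{n+1}/G_n$ and $s=D_{n+1}/D_n$. Since $G$ increases, $x_{n+1}+D_{n+1}\ge x_n+D_n$, and so $s\ge1/2$. Applying \eqref{eq:chord} at $v=x_{n+1}+D_{n+1}$ gives
\[
2g\ge1+\frac{\ell_n}{D_n}+s\ge\frac54+s\ge2\sqrt{5s/4}.
\]
Therefore $\Phi_{n+1}/\Phi_n=g^2/s\ge5/4$. Convexity and $\ell_n\le D_n/2$ also give $g\le3/2$, whence $s\le7/4$. The assertion on $\ell_{n+1}$ follows from $1/2\le s\le2$.

(ii) By monotonicity and \eqref{eq:chord}, for $v\ge x_n$,
\[
G(v)\ge G_n\max\big(1,(v-x_n)/D_n\big)\ge\sqrt{\Phi_n(v-x_n)} .
\]
We also have $G(v)\ge\alpha v^{m+1}$. Take the geometric mean of these two bounds, with weights $\zeta=(m-1-\sigma)/(m+1)$ and $1-\zeta$. Since $(m+1)(1-\zeta)=\sigma+2$ and $x_n\ge1$,
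\[
\int_{x_n}^\infty\frac{v^{\sigma+1}}{G(v)}\,dv\lesssim\Phi_n^{-\zeta/2}\int_0^\infty\frac{u^{-\zeta/2}}{1+u}\,du .
\]
The last integral is finite, and $\Phi_0\ge x_0F(x_0)^2\ge1$. So we may take $q=(4/5)^{\zeta/2}$.

(iii) Consider the indices $n$ with $x_n\in[2^k,2^{k+1})$, and let $n_0$ be the first of them. Then $\Phi_{n_0}\ge G_{n_0}^2/x_{n_0}\ge\alpha^22^{k(2m+1)}$, and
\[
\lambda_n\le x_n^{\sigma+1}\frac{D_n}{G_n}\le x_n^{\sigma+3/2}\Phi_n^{-1/2}
\lesssim2^{k(1+\sigma-m)}(4/5)^{(n-n_0)/2}.
\]
These indices contribute $\lesssim2^{k\gamma(1+\sigma-m)}$ to the sum. This is comparable to the part of $\Lambda_\gamma$ over $[2^{k-1},2^k]$. Summing over $4\le2^k<\theta$ gives the result.
\end{proof}

By (i), each cell after the first is found with at most three evaluations of $F$. For the first one, convexity gives $D_0/x_0\ge G(x_0)/G(2x_0)\ge1/(4VH)$, so a bounded number of halvings finds $\ell_0$.

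We now rescale \eqref{eq:WT} on a cell $[x,x+\ell]$. Put
\[
v=x+\ell s,\qquad f(s)=\frac{F(x+\ell s)}{F(x)},\qquad\mu=\frac{\ell}{F(x)},\qquad z=(T,\omega)=(T,W/x).
\]
The test \eqref{eq:test} implies $\ell\le x/2$, hence $\mu\le\kappa$ and $x-\ell\ge V_0$. It also implies $0<f\le2$ on $[-1,2]$, and we have $f\ge1$ on $[0,2]$. The equation on $0\le s\le1$ becomes
\begin{equation}\label{eq:scaled}
z'=\mu\,\Psi(s,f(s),z),\qquad
\Psi(s,\varphi,z)=\frac{\big(1,\ a\,(b+b\ell s/x-\omega)\big)}{\varphi+(I(T)-x\omega)/F(x)} .
\end{equation}
Let the initial value $z_0$ correspond to a point of $S(V)$, and use the maximum norm for $z$. For $|z-z_0|\le\rho$, with $z$ allowed to be complex when $r=\infty$, we have
\begin{equation}\label{eq:small}
|I(T)-x\omega|/F(x)\le C_0\kappa\le1/8 .
\end{equation}

\subsection{Fixed order integration of a cell}

For each finite $r$ we fix an explicit Runge--Kutta scheme of order $r$ with nodes in $[0,1]$. Heun's scheme serves for $r=2$, and the extrapolated Euler scheme for any $r$ \citep[Section II.9]{hairer93}.

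\begin{lemma}\label{lem:RK}
Let $r<\infty$. There is $N_{\min}$, depending only on $r$, with the following property. If a cell is crossed from a point of $S(V)$ in $N\ge N_{\min}$ equal steps, then the computed point lies in $S(V)$, and its error in the norm $\|\cdot\|_{x+\ell}$ is at most $C_0x^\sigma\mu N^{-r}$.
\end{lemma}

\begin{proof}
We first bound the derivatives of $f$. Apply the mean value theorem for divided differences to equally spaced nodes. For each $j<r$, it shows that each of the intervals $[-1,0]$, $[0,1]$, $[1,2]$ contains a point where $|f^{(j)}|\le C_r$. Since $f^{(r-1)}$ is monotone, it is bounded by $C_r$ on all of $[0,1]$. Integrating successively, and enlarging $C_r$, we get
\begin{equation}\label{eq:markov}
\max_{[0,1]}|f^{(j)}|\le C_r\quad(j<r),\qquad\int_0^1|f^{(r)}|\le C_r .
\end{equation}
By \eqref{eq:small}, $\Psi$ has $C^r$ norm at most $C_0$ on $[0,1]\times[1/2,3]\times\{|z-z_0|\le1\}$. As $\mu\le\kappa$, all exact solutions and stage values considered below stay within $C_0\mu\le1$ of $z_0$. In particular the computed $W$ changes by at most $C_0x\mu\le C_0\kappa\ell\le\ell$ across the cell, so the computed point lies in $S(V)$.

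Consider a step $Q$ of length $h=1/N$. Let $P$ be the Taylor polynomial of $f$ of degree $r-1$ at its left end. On $Q$,
\[
|f-P|\le h^{r-1}\int_Q|f^{(r)}|,
\]
which is at most $1/2$ if $N_{\min}$ is large enough. Replace $f$ by $P$ in \eqref{eq:scaled}. By \eqref{eq:markov}, the exact increment and the numerical increment are then each equal to $\mu h$ times a function of $h$ whose $C^r$ norm is at most $C_0$. Because the scheme has order $r$, these two functions have the same Taylor polynomial of degree $r-1$ at $h=0$. The increments therefore differ by at most $C_0\mu h^{r+1}$.

Putting $f$ back changes each increment by at most $C_0\mu h\max_Q|f-P|$. The local error is thus at most
\[
C_0\mu h^r\Big(h+\int_Q|f^{(r)}|\Big).
\]
The exact flow amplifies it by at most $e^{C_0\mu}$. Summing over the steps and using \eqref{eq:markov}, we find an error at most $C_0\mu N^{-r}$ in $z$. The lemma follows since $W=x\omega$.
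\end{proof}

\subsection{Variable order integration of a cell}

For $r=\infty$ we let the order increase, as in $hp$ methods. Let $\mathcal Ju(s)$ be the integral over $[0,s]$ of the polynomial of degree less than $p$ that interpolates $u$ at the $p$ Gauss--Legendre nodes of $[0,1]$. For an equation $z'=\mu\psi(s,z)$ with $z(0)=z_0$, a \emph{Gauss--Picard step} computes
\[
z^0=z_0,\qquad z^{k+1}=z_0+\mu\,\mathcal J\big[\psi(\cdot,z^k)\big],
\]
and returns $z^p(1)$.

\begin{lemma}\label{lem:GP}
\begin{enumerate}
\item Let $\psi$ be holomorphic near $\{|s|\le3/2,\ |z-z_0|\le\rho\}$ and real for real arguments. Suppose that on this set it is bounded by $M$ and $M$-Lipschitz in $z$, and that $\mu M\le\rho/2$. Then $|z^p(1)-z_0|\le\mu M$ and $|z^p(1)-z(1)|\le13\mu M(2/3)^p$.
\item Let $r=\infty$. One such step crosses a cell from a point of $S(V)$ with $p$ new evaluations of $F$. The computed point lies in $S(V)$, and its error in the norm $\|\cdot\|_{x+\ell}$ is at most $C_0x^\sigma\mu(2/3)^p$.
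\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Gauss rule has positive weights and is exact for the square of the interpolant. The $L^2$ norm of the interpolant is therefore at most $\max|u|$, an observation of \citet{erdos37}. Hence $|\mathcal Ju|\le\max|u|$ for each component, and all the iterates stay within $\mu M$ of $z_0$.

By the contraction principle, the exact solution is holomorphic in $|s|<3/2$, with $|z-z_0|\le\rho$ and $|z'|\le\mu M$ there. The Taylor polynomial of $z'$ of degree $p-1$ thus approximates it on $[0,1]$ within $3\mu M(2/3)^p$. Since $\mathcal J$ integrates this polynomial exactly, the errors $e_k=\max_{[0,1]}|z^k-z|$ satisfy
\[
e_0\le\mu M,\qquad e_{k+1}\le e_k/2+6\mu M(2/3)^p .
\]
This proves (i).

(ii) The Taylor coefficients of $f$ at $0$ are nonnegative, $f(0)=1$ and $f(2)\le2$. By convexity, for complex $|s|\le3/2$,
\[
|f(s)-1|\le f(|s|)-1\le|s|/2\le3/4 .
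\]
With \eqref{eq:small}, the denominator in \eqref{eq:scaled} has modulus at least $1/8$. So (i) applies with $M=C_0$, because $\mu\le\kappa$. All iterations use the same $p$ values of $f$. We conclude as in lemma~\ref{lem:RK}.
\end{proof}

\subsection{The algorithm and its error along a spike train}

If $K>1$, then $m>2$ and we take $\sigma=1$, which also bounds $\cN_0$. Let $\eta$ be a small tolerance. Put $\mathcal L=\log(1/\eta)$ if $m>1+\sigma$, and $\mathcal L=\log(\theta/\eta)$ otherwise. Let $p=\lceil C_1\mathcal L\rceil$, where $C_1$ is a sufficiently large constant. Each spike is computed as follows.

\begin{enumerate}
\item \emph{Time phase.} Integrate \eqref{eq:model} with a constant step $h$ until the computed voltage is at least $V$, and call this voltage $x_0$. For finite $r$, use the Runge--Kutta scheme with $h=\eta^{1/r}$. For $r=\infty$, use Gauss--Picard steps with a small $h$ depending only on the data and $H$.
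\item \emph{Phase-plane phase.} Integrate \eqref{eq:WT} across the cells $[x_n,x_{n+1}]$ for $0\le n<p$. If a cell reaches $\theta$, shorten it to end at $\theta$ and stop there. For $r=\infty$, use one Gauss--Picard step per cell. For finite $r$, put $\gamma=1/(r+1)$ and use
\[
N_n=N_{\min}+\big\lceil(\Lambda_\gamma/\eta)^{1/r}\lambda_n^\gamma\big\rceil
\]
Runge--Kutta steps in the $n$-th cell.
\item \emph{Reset.} Output the last computed pair $(T,W)$, and restart from $(c,W+d)$ at time $T$.
\end{enumerate}

The exponent $\gamma$ comes from the usual equidistribution of local errors, see for instance \citet{moon03}. A shortened cell still passes the test \eqref{eq:test}.

\begin{proof}[Proof of theorem~\ref{th:main}]
Consider one arc of the exact solution, from the initial state or a reset to the next spike. Suppose that the computation of this arc starts with a small error $\delta$ in $(t,v,w)$.

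\emph{Time phase.} We regard \eqref{eq:model} as an autonomous system in $(t,v,w)$, and compare solutions at equal elapsed times. By lemma~\ref{lem:bounded}, until it reaches $v=2V$ the exact arc lies in
\[
\mathcal K=\{0\le t\le t_{\max},\ -V\le v\le2V,\ |w|\le(2b+1)V\}.
\]
For finite $r$, the vector field has $C^r$ norm at most $C$ within distance $1$ of $\mathcal K$, so the local error is at most $Ch^{r+1}=Ch\eta$. For $r=\infty$, the field is holomorphic, bounded and Lipschitz within complex distance $\rho$ of these points. Lemma~\ref{lem:GP}(i) with $\mu=h$ then gives a local error at most $Ch(2/3)^p\le Ch\eta$. In both cases the discrete Gronwall inequality bounds the global error by $C(\delta+\eta)$ while the exact arc is in $\mathcal K$. For small $\delta+\eta$ this also keeps the computed states in the neighbourhood just used.

We may assume that this error is below $1$, and that the exact voltage changes by at most $1$ per step in $\mathcal K$. A step that starts from a computed voltage below $V$ then keeps the exact voltage below $V+2$. So the phase ends before the exact arc reaches $2V$, after at most $t_{\max}/h$ steps, and $V\le x_0\le V+3\le2V$.

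At this moment the exact voltage is at least $V-1$. For $v\ge V/2$ the exact arc satisfies $|w|\le(b+1)v$. It is therefore the graph of a solution $y$ of \eqref{eq:WT}, whose slopes are at most $1$ by lemma~\ref{lem:zone}. Hence the computed point lies in $S(V)$, and its coordinates $(t,w)$ are within $C(\delta+\eta)$ of $y(x_0)$.

\emph{Phase-plane phase.} All computed points at the ends of cells lie in $S(V)$. By lemma~\ref{lem:zone}(ii), the error at $x_0$ and the error made in each cell are at most doubled when carried by the exact flow to the final voltage. For finite $r$, by lemmas~\ref{lem:RK} and~\ref{lem:cells}(iii) and the identity $1-r\gamma=\gamma$, the cell errors add up to at most a constant times
\[
\sum_n\lambda_nN_n^{-r}\le\frac{\eta}{\Lambda_\gamma}\sum_n\lambda_n^{\gamma}\lesssim\eta .
\]
For $r=\infty$ they add up to $\lesssim(2/3)^p\Lambda_1$. This is $\lesssim\eta$, because $\Lambda_1\lesssim1$ if $m>1+\sigma$ and $\Lambda_1\le\theta$ otherwise.

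If $x_p<\theta$, the algorithm neglects the end of the arc. By lemma~\ref{lem:zone}(i), this changes the required outputs by $\lesssim\int_{x_p}^\theta v^\sigma\,dv/F$. Lemma~\ref{lem:cells}(ii) bounds this integral by $Cq^p$ if $m>1+\sigma$. Otherwise, its case $\sigma=0$ gives the bound $C\theta q^p$. In each case this is $\lesssim\eta$ by the choice of $p$.

\emph{Accumulation.} The errors $\delta_k$ of the successive outputs thus satisfy $\delta_k\le C(\delta_{k-1}+\eta)$, with $\delta_0=0$. As $K$ is fixed, choosing $\eta$ to be a small constant multiple of $\eps$ makes them all at most $\eps$. This also justifies, by induction on $k$, the smallness of $\delta$ assumed above.

\emph{Cost.} For finite $r$, the number of evaluations per spike is at most a constant times
\[
\eta^{-1/r}+p+(\Lambda_\gamma/\eta)^{1/r}\sum_n\lambda_n^\gamma\lesssim\Lambda_\gamma^{1+1/r}\eta^{-1/r}.
\]
Indeed $\Lambda_\gamma\asymp1$ in case (i) of the theorem. In case (ii), $\Lambda_\gamma=\log\theta$ for $m=2$ and $\Lambda_\gamma\asymp\theta^{(2-m)/(r+1)}$ for $m<2$. So the first two terms are absorbed, and we obtain the stated bounds. For $r=\infty$, the time phase has a bounded number of steps, with $p^2$ evaluations each. The second phase has at most $p$ cells, with $\lesssim p$ evaluations each. The total is $\lesssim\mathcal L^2$.
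\end{proof}

\section{Discussion}

Theorem~\ref{th:main} shows that for $m>2$ the blow-up does not raise the order of the cost: a model without cutoff is as cheap to simulate as one with a high finite cutoff. On the whole class of nonlinearities of \citet{touboul10}, the cost of the first spike time drops from $1/\eps$ to $\eps^{-1/2}$. For the three standard models with an analytic input as in assumption~\ref{as:order}, it drops to $O(\log^2(1/\eps))$. The constants do not see $F$ beyond $4V$. They are, for instance, the same for all the functions $v^4+(v/8V)^{2k}$, which develop a vertical wall as $k\to\infty$.

Taking $a=0$, $I=0$ and $w_0=0$ gives the same bounds for the blow-up time of $v'=F(v)$. Under our assumptions this provides the higher orders stated by \citet{hoel26}, with no upper bounds on derivatives at infinity. It also shows that the form of convergence observed by \citet{kyza18} can be guaranteed, by a different algorithm, and is optimal in the class $r=\infty$. The results of Hoel and Meo also cover other systems and slower growth, which we do not treat.

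\subsection{The finite order barrier appears for a single model}

The examples of section~\ref{sec:lower} depend on the number of evaluations. One might hope for a better order on each fixed model, with a constant depending on that model. A condensation argument, of the kind used in the asymptotic setting of \citet{traub88}, rules this out.

\begin{proposition}
Let $r<\infty$ and $\theta=\infty$, and let $H$ be as in theorem~\ref{th:lower}. For each $N$ let $\mathcal A_N$ be a method using at most $N$ evaluations, and let $\delta_N\to0$. There is an instance, with $F$ smooth and strictly convex, on which the error of $\mathcal A_N$ in $t_1^*$ is at least $\delta_NN^{-r}$ for infinitely many $N$.
\end{proposition}

\begin{proof}
Start from $F_0=A(1+e^v)$. Suppose that $F_1,\dots,F_{k-1}$ and $N_1,\dots,N_{k-1}$ have been chosen, with $F_{k-1}=F_0$ on $[X+k,\infty)$. Take $N_k>\sum_{i<k}N_i$. Collect the points used by $\mathcal A_{N_i}$ on $F_i$ for $i<k$, and by $\mathcal A_{N_k}$ on $F_{k-1}$. There are at most $2N_k$ of them.

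The first construction of section~\ref{sec:bumps}, carried out on $[X+k,X+k+1]$, gives a perturbation $\phi_k$ that vanishes near these points. By lemma~\ref{lem:compare} it shifts $t_1^*$ by an amount between $c_kN_k^{-r}$ and $CN_k^{-r}$, where $c_k>0$ does not depend on $N_k$. On one of $F_{k-1}$ and $F_{k-1}+\phi_k$, which we call $F_k$, the error of $\mathcal A_{N_k}$ is at least $c_kN_k^{-r}/2$. Choose $N_k$ so large that $4\delta_{N_k}\le c_k$, and that the shift is at most $2^{-k}c_iN_i^{-r}/4$ for all $i<k$.

The sequence $F_k$ is eventually constant on each bounded interval, and its limit $F$ is a smooth, strictly convex instance. By lemma~\ref{lem:compare} the spike times converge too. Each $\mathcal A_{N_k}$ gives the same output on $F$ as on $F_k$, and the two spike times differ by at most $c_kN_k^{-r}/4$. Its error on $F$ is therefore at least $c_kN_k^{-r}/4\ge\delta_{N_k}N_k^{-r}$.
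\end{proof}

\subsection{Number of operations}

The count of evaluations does not hide expensive computations. The algorithm uses no derivative of $F$ and solves no equation to locate a threshold crossing. For finite $r$, the number of elementary operations and of evaluations of $I$ is proportional to the number of evaluations of $F$. For $r=\infty$, a Gauss--Picard step takes $O(p^3)$ operations once the coefficients of $\mathcal J$ are tabulated, so the total is $O(\mathcal L^4)$.

\subsection{Limitations and open questions}

The results are statements in exact arithmetic, and we report no numerical experiments. The level $V$ and the constants have not been optimized, and they may grow quickly with $K$ and $t_{\max}$. Cutoffs below $2V$, which an orbit may touch tangentially, are not covered. The lower bounds concern methods that learn $F$ from its values, so a method designed for one explicit formula may do better. We have not determined whether the dependence on $\theta$ in theorem~\ref{th:main}(ii) is optimal for $r>2$. Networks, in which a neuron can receive a spike during its own blow-up, also remain to be studied.

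\appendix

\section{Estimates in the Spiking Zone}\label{app:theo}

\begin{proof}[Proof of lemma~\ref{lem:zone}]
On $S(x)$ we have $|w-I|\le C_0v\le C_0\kappa F\le F/2$. This gives the bounds on $\Delta=F-w+I$. In particular $v'>0$, so $v$ can be taken as the independent variable, which yields \eqref{eq:WT} and the bounds on $T'$ and $W'$. Since $|W'|\le1<b+2$, a solution cannot leave $S(x)$, and it extends to all larger $v$.

Let $g(v,y)=(1,a(bv-W))/\Delta$ be the right-hand side of \eqref{eq:WT}. In the zone, $\|g\|_v\le C_0v^\sigma/F$, and
\[
\partial_Tg=-\frac{I'(T)}{\Delta}\,g,\qquad\partial_Wg=\frac{g-(0,a)}{\Delta}.
\]
As $v\le F$, we obtain $\|\partial_Tg\|_v\le C_0/F$ and $\|\partial_Wg\|_v\le C_0v^{\sigma-1}/F$. The sections of the zone at fixed $v$ are convex, so
\begin{equation}\label{eq:lip}
\|g(v,y)-g(v,\tilde y)\|_v\le\frac{C_0}{F(v)}\,\|y-\tilde y\|_v .
\end{equation}
The norm is nonincreasing in $v$. The difference $e$ of two solutions therefore satisfies
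\[
\|e(v)\|_v\le\|e(u)\|_u+\int_u^v\frac{C_0}{F(s)}\,\|e(s)\|_s\,ds .
\]
Gronwall's inequality gives (ii), with the factor $\exp(C_0\kappa)\le2$.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:compare}]
Both orbits lie in $S(1)$. Let $y=(T,W)$ and $\tilde y$ be the corresponding solutions, and let $e=y-\tilde y$. Put
\[
j=\frac1{F-W+I(T)}-\frac1{\tilde F-W+I(T)} .
\]
By lemma~\ref{lem:zone}(i), $j$ lies between $1/4$ and $4$ times $1/F-1/\tilde F$. By \eqref{eq:lip}, applied to $\tilde F$,
\[
e'=j\cdot\big(1,a(bv-W)\big)+R,\qquad\|R\|_v\le C_0\|e\|_v/F,\qquad e(1)=0 .
\]
Let $j_\sigma=\int_1^\theta v^\sigma j\,dv$. Gronwall's inequality gives $\|e(v)\|_v\le C_0j_\sigma$ up to the cutoff, and hence $\int_1^\theta\|R\|_v\,dv\le C_0\kappa j_\sigma$.

For $\sigma=0$, the first component yields $|t_1^*-\tilde t_1^*-j_0|\le j_0/2$, which is the first claim. Suppose now that $ab>0$. Then $|W|\le C_0\kappa v\le bv/2$ by lemma~\ref{lem:zone}(i). For $\sigma=1$, the second component yields
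\[
w_1^*-\tilde w_1^*\ge(ab/2-C_0\kappa)\,j_1\ge ab\,j_1/4\ge ab\,J_1/16 .\qedhere
\]
\end{proof}

\section{Bounds on the Trajectories, Uniform in the Cutoff}\label{app:bounded}

\begin{proof}[Proof of lemma~\ref{lem:bounded}]
Since $F\ge\alpha v^m$ on $[V_0,\infty)$, the function $F$ is dominant from every level that is large enough in terms of the data.

Consider an arc without reset, of duration at most $t_{\max}$, that starts from $|v|,|w|\le M$. Variation of constants in the equation for $w$ gives
\begin{equation}\label{eq:voc}
-M-b\max(-v)_+\le w\le M+b\max v_+,
\end{equation}
where the maxima are taken over the past of the arc. Choose $U>\max(M,V_0)$ such that $\alpha v^m>M+bv+\|I\|_\infty$ for $v\ge U$. By \eqref{eq:voc}, $v'>0$ whenever $v\ge U$ and $v$ equals its past maximum. So once $v$ reaches $U$, it increases until the end of the arc. It follows that $w\le M+bU+bv_+$ throughout.

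When $v\le0$ we then have
\[
v'\ge-\beta(1+|v|)-M-bU-\|I\|_\infty .
\]
By Gronwall's inequality $v\ge-M_1$, where $M_1>0$ depends only on $M$ and the data. By \eqref{eq:voc} again,
\[
|w|\le M_2+b\,v_+,\qquad M_2=M+b\,(U+M_1).
\]
This is all that is needed if $K=1$.

If $K>1$, then $m>2$. Choose a level $U'\ge\max(U,M_2)$, depending only on $M$ and the data, from which $F$ is dominant. Up to this level $|w|\le(b+1)U'$, and beyond it the arc lies in $S(U')$. By lemma~\ref{lem:zone}(i), along the whole arc,
\[
|w|\le(b+1)U'+\frac{C_0}{\alpha}\int_{U'}^\infty v^{1-m}\,dv<\infty .
\]
The next arc therefore starts from a state that is bounded in terms of $M$ and the data, whatever the cutoff. Starting with $M=R_0$ and repeating the argument $K$ times, we obtain finitely many constants $M_1$ and $M_2$. Any sufficiently large $V$ then has the required properties.
\end{proof}

\begin{thebibliography}{99}

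\bibitem[Andersson(1980)]{andersson80}
Andersson, J.-E. (1980). Optimal quadrature of $H^p$ functions. \emph{Math. Z.}, 172:55--62.

\bibitem[Brette and Gerstner(2005)]{brette05}
Brette, R. and Gerstner, W. (2005). Adaptive exponential integrate-and-fire model as an effective description of neuronal activity. \emph{J. Neurophysiol.}, 94:3637--3642.

\bibitem[Erd\H{o}s and Tur\'an(1937)]{erdos37}
Erd\H{o}s, P. and Tur\'an, P. (1937). On interpolation I. \emph{Ann. of Math.}, 38:142--155.

\bibitem[Hairer et~al.(1993)]{hairer93}
Hairer, E., N{\o}rsett, S.~P., and Wanner, G. (1993). \emph{Solving Ordinary Differential Equations I}. Springer, second edition.

\bibitem[Hirota and Ozawa(2006)]{hirota06}
Hirota, C. and Ozawa, K. (2006). Numerical method of estimating the blow-up time and rate of the solution of ordinary differential equations. \emph{J. Comput. Appl. Math.}, 193:614--637.

\bibitem[Hoel and Meo(2026)]{hoel26}
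Hoel, H. and Meo, J.~V. (2026). A priori adaptive numerical methods for estimating blow-up times of autonomous ODEs. arXiv:2603.12957.

\bibitem[Izhikevich(2003)]{izhikevich03}
Izhikevich, E.~M. (2003). Simple model of spiking neurons. \emph{IEEE Trans. Neural Networks}, 14:1569--1572.

\bibitem[Kyza et~al.(2018)]{kyza18}
Kyza, I., Metcalfe, S., and Wihler, T.~P. (2018). $hp$-adaptive Galerkin time stepping methods for nonlinear initial value problems. \emph{J. Sci. Comput.}, 75:111--127. arXiv:1612.06672.

\bibitem[Moon et~al.(2003)]{moon03}
Moon, K.-S., Szepessy, A., Tempone, R., and Zouraris, G.~E. (2003). Convergence rates for adaptive approximation of ordinary differential equations. \emph{Numer. Math.}, 96:99--129.

\bibitem[Newman(1979)]{newman79}
Newman, D.~J. (1979). Quadrature formulae for $H^p$ functions. \emph{Math. Z.}, 166:111--115.

\bibitem[Plaskota and Wasilkowski(2005)]{plaskota05}
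Plaskota, L. and Wasilkowski, G.~W. (2005). Adaption allows efficient integration of functions with unknown singularities. \emph{Numer. Math.}, 102:123--144.

\bibitem[Stuart and Floater(1990)]{stuart90}
Stuart, A.~M. and Floater, M.~S. (1990). On the computation of blow-up. \emph{European J. Appl. Math.}, 1:47--71.

\bibitem[Touboul(2008)]{touboul08}
Touboul, J. (2008). Bifurcation analysis of a general class of nonlinear integrate-and-fire neurons. \emph{SIAM J. Appl. Math.}, 68:1045--1079.

\bibitem[Touboul(2009)]{touboul09}
Touboul, J. (2009). Importance of the cutoff value in the quadratic adaptive integrate-and-fire model. \emph{Neural Comput.}, 21:2114--2122.

\bibitem[Touboul(2010)]{touboul10}
Touboul, J. (2010). On the simulation of nonlinear bidimensional spiking neuron models. arXiv:1008.1954.

\bibitem[Touboul and Brette(2009)]{touboulbrette09}
Touboul, J. and Brette, R. (2009). Spiking dynamics of bidimensional integrate-and-fire neurons. \emph{SIAM J. Appl. Dyn. Syst.}, 8:1462--1506.

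\bibitem[Traub et~al.(1988)]{traub88}
Traub, J.~F., Wasilkowski, G.~W., and Wo\'zniakowski, H. (1988). \emph{Information-Based Complexity}. Academic Press.

\bibitem[Zheng et~al.(2009)]{zheng09}
Zheng, G., Tonnelier, A., and Martinez, D. (2009). Voltage-stepping schemes for the simulation of spiking neural networks. \emph{J. Comput. Neurosci.}, 26:409--423.

\end{thebibliography}

\end{document}
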